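\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Om}{\mathbf{\Omega}}

\title{A Short Proof of the Error Bounds for the Randomized\\ Quaternion Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the error bounds of Liu, Ling and Jia for the randomized quaternion singular value decomposition (QSVD). It covers the average Frobenius error, the average spectral error with and without the power scheme, and the deviation bounds in both norms. Two random spectral norms have to be estimated, and both are treated by multiplying the matrix by one extra Gaussian vector. This reduces the analysis to scalar chi-squared variables. No Wishart density, eigenvalue density, Gaussian comparison theorem or concentration of measure is used. All the original constants are recovered, and two of the bounds are slightly improved.

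\medskip\noindent
{\bf Keywords:} randomized quaternion SVD; quaternion Gaussian matrix; low-rank approximation; error analysis.
\end{abstract}

\section{Introduction}

A color image can be stored as a quaternion matrix, and compressing or classifying such images calls for low-rank approximations of large matrices of this kind. Liu, Ling and Jia \cite{llj} introduced a randomized QSVD for the purpose. Their main result consists of three theorems \cite[Section 4.1]{llj}, which bound the mean and the tail of its error in the Frobenius and spectral norms. Later one-pass and pass-efficient quaternion algorithms \cite{cy,akl} build on this analysis. The aim of the present paper is to prove all three theorems by elementary means.

The proof in \cite{llj}, the only one known to us, follows the real theory of Halko, Martinsson and Tropp \cite{hmt}. Linear algebra reduces the problem to two random matrices: the pseudoinverse ${\bf G}^\dag$ of a Gaussian matrix, and a scaled Gaussian matrix ${\bf SGT}$. The first is studied through the quaternion Wishart density, which requires quaternion determinants and exterior products, and through the joint density of the eigenvalues. The second is studied through its real counterpart, by means of the Chevet--Gordon inequality and the concentration of Lipschitz functions of Gaussian vectors. In the real case, the refined analysis of Tropp and Webber \cite{tw} likewise combines a Chevet-type bound with inverse Wishart moments. More recently, Epperly and Webber \cite{ew} have sharpened the mean-square Frobenius bound of \cite{hmt}.

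A different way to estimate a spectral norm is to apply the matrix to a random vector, as in the work of Dixon \cite{di}. Sankar, Spielman and Teng \cite{sst} bounded the inverse of a square Gaussian matrix in this way. B\"urgisser and Cucker \cite{bc} extended their argument to real rectangular matrices, using the volume of spherical caps, an optimization over the cap and Stirling's bound. These are the closest predecessors of our treatment of ${\bf G}^\dag$. Random directions also underlie the PAC-Bayesian norm bounds of Catoni and Giulini \cite{cg} and Aden-Ali \cite{aa}, the averaged moment generating function of Liu, Power and Chen \cite{lpc}, and the moment comparisons of Bahmani \cite{ba}. Our treatment of ${\bf SGT}$ is in the same spirit.

Estimates up to absolute constants do not suffice here, since the theorems of \cite{llj} are explicit. Two questions have to be answered.
\begin{itemize}
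\item Can a random vector deliver the constant that \cite{llj} extracts from the eigenvalue density? It can. A single moment of $\|{\bf G}^\dag\|_2$ gives both the mean and the tail, with nothing to optimize (Theorem \ref{t:inv}).
\item Can the same device replace both the Chevet--Gordon inequality and Gaussian concentration, keeping the exact tail $\e^{-u^2/2}$? It can. Summing over all moments gives
\[
\E\,\e^{\|{\bf SGT}\|_2^2/2}\le \E\,\e^{\|{\bf Sh}\|_2^2/2}\cdot\E\,\e^{\|{\bf Tg}\|_2^2/2}
\]
for Gaussian vectors ${\bf g},{\bf h}$ (Lemma \ref{l:prod}), and the right-hand side is explicit.
\end{itemize}
We have not seen this product inequality elsewhere. It and the one-moment calculation are the contributions of the paper. The reduction to ${\bf G}^\dag$ and ${\bf SGT}$ and the final conditioning are those of \cite{hmt,llj}, and we include their proofs.

Section 2 collects the textbook facts that are used, and Section 3 recalls the algorithm. Section 4 states the error bounds, establishes the Gaussian estimates and then proves the bounds. Section 5 concludes. For numerical experiments we refer to \cite{llj}.

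We write ${\mathbb Q}^{m\times n}$ for the set of $m\times n$ quaternion matrices, and ${\bf M}^*$, ${\bf M}^\dag$, ${\cal R}({\bf M})$ for the conjugate transpose, pseudoinverse and range of ${\bf M}$. In $\|\cdot\|_a$ the index is $2$ (spectral norm) or $F$ (Frobenius norm). The $i$-th coordinate vector is $e_i$. Probability and expectation are written $\Prob$ and $\E$.

\section{Preliminaries}

\subsection{Quaternion matrices and QSVD}

Scalars act on ${\mathbb Q}^n$ from the right, and the norm of a vector is the Euclidean norm of its $4n$ real coordinates. Dimension, orthogonal projection and the Gram--Schmidt process work as over the complex numbers. Every ${\bf A}\in{\mathbb Q}^{m\times n}$ has a QSVD ${\bf A}={\bf U}\Sigma{\bf V}^*$, where ${\bf U},{\bf V}$ are unitary and $\Sigma$ is real and diagonal with entries $\sigma_1\ge\sigma_2\ge\cdots\ge0$ \cite[Theorem 7.2]{zh}. Both matrix norms are unitarily invariant, and $\|{\bf MN}\|_a\le\|{\bf M}\|_2\|{\bf N}\|_a$. If ${\bf M}$ has full row rank, then ${\bf M}^\dag={\bf M}^*({\bf MM}^*)^{-1}$, and ${\bf M}^\dag{\bf v}$ is the shortest solution of ${\bf Mz}={\bf v}$.

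\subsection{Gaussian matrices and chi-squared variables}

A quaternion matrix or vector ${\bf G}=G_0+G_1{\bf i}+G_2{\bf j}+G_3{\bf k}$ is called \emph{Gaussian} if all entries of $G_0,\dots,G_3$ are independent $N(0,1)$ variables. Multiplication by a fixed unitary matrix, on either side, is a linear isometry of the real coordinates, so it preserves this law. We call this property \emph{invariance}. By completing to unitary matrices, we see that ${\bf W}_1^*{\bf GW}_2$ is Gaussian whenever ${\bf W}_1,{\bf W}_2$ are fixed and have orthonormal columns. In particular, for a fixed vector ${\bf v}$,
\begin{equation}\label{e:Gv}
{\bf Gv}\ \text{ has the law of }\ \|{\bf v}\|_2\,{\bf h},\quad\text{where ${\bf h}$ is a Gaussian vector.}
\end{equation}
A Gaussian vector almost surely avoids any fixed proper subspace, so a Gaussian matrix almost surely has full rank.

The squared norm of a Gaussian vector in ${\mathbb Q}^d$ is a $\chi^2_{4d}$ variable. We need only two scalar integrals:
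\begin{equation}\label{e:chi}
\E(\chi_d^2)^s=\frac{2^s\,\Gamma(d/2+s)}{\Gamma(d/2)}\quad(s>-d/2),
\qquad
\E\,\e^{w\chi_1^2/2}=(1-w)^{-1/2}\quad(w<1).
\end{equation}

\section{Quaternion randomized SVD}

\begin{algorithm}[Randomized QSVD \cite{llj}]\label{alg}
The input is ${\bf A}\in{\mathbb Q}^{m\times n}$ with $m\ge n$, together with integers $k\ge1$ (target rank), $p\ge1$ (oversampling) and $q\ge0$ (power), where $k+p\le n$.
\begin{enumerate}
\item[(1)] Draw a Gaussian $\Om\in{\mathbb Q}^{n\times(k+p)}$ and form ${\bf Y}_q=({\bf AA}^*)^q{\bf A}\Om$.
\item[(2)] By a QR factorization, find ${\bf Q}\in{\mathbb Q}^{m\times(k+p)}$ with orthonormal columns and ${\cal R}({\bf Y}_q)\subseteq{\cal R}({\bf Q})$.
\item[(3)] From a QSVD of the small matrix ${\bf Q}^*{\bf A}$, obtain one of $\widehat{\bf A}^{(q)}_{k+p}={\bf QQ}^*{\bf A}$.
\end{enumerate}
\end{algorithm}

In applications the leading $k$ singular triplets are kept. The error bounds, here as in \cite{llj}, concern $\widehat{\bf A}^{(q)}_{k+p}$ itself.

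\section{Error analysis}

We state the bounds in Section \ref{s:main}, estimate ${\bf G}^\dag$ and ${\bf SGT}$ in Section \ref{s:stat}, and combine the estimates in Section \ref{s:proofs}.

\subsection{Main results}\label{s:main}

Let ${\bf A},k,p,q$ be as in Algorithm \ref{alg}, let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of ${\bf A}$, and put
\[
\tau=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},\qquad \eta=\frac{\e\sqrt{4k+4p+2}}{4p+4}.
\]

\begin{theorem}[Average Frobenius error]\label{t:F}
\[
\E\|\widehat{\bf A}^{(0)}_{k+p}-{\bf A}\|_F\le\Big(1+\frac{4k}{4p+2}\Big)^{1/2}\tau .
\]
\end{theorem}

\begin{theorem}[Average spectral error]\label{t:S}
For every $q\ge0$,
\[
\E\|\widehat{\bf A}^{(q)}_{k+p}-{\bf A}\|_2\le
\bigg[\bigg(1+3\sqrt{\frac{k}{4p+2}}\,\bigg)\sigma_{k+1}^{2q+1}
+3\eta\Big(\sum_{j>k}\sigma_j^{2(2q+1)}\Big)^{1/2}\bigg]^{1/(2q+1)}.
\]
\end{theorem}

\begin{theorem}[Deviation bounds]\label{t:D}
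For $t\ge1$ and $u\ge0$, each of the inequalities
\begin{align}
\|\widehat{\bf A}^{(0)}_{k+p}-{\bf A}\|_F&\le\bigg(1+t\sqrt{\frac{3k}{p+1}}\,\bigg)\tau+ut\eta\,\sigma_{k+1},\label{e:DF}\\
\|\widehat{\bf A}^{(0)}_{k+p}-{\bf A}\|_2&\le\bigg(1+\frac{3t}{2}\sqrt{\frac{3k}{p+1}}+ut\eta\bigg)\sigma_{k+1}+3t\eta\,\tau\label{e:DS}
\end{align}
fails with probability at most $2t^{-(4p+2)}+\e^{-u^2/2}$.
\end{theorem}

These statements contain the three main theorems of \cite{llj}. There, Theorem \ref{t:S} has $6\eta$ in place of $3\eta$, and Theorem \ref{t:D} has $t^{-4p}$ in place of $t^{-(4p+2)}$. All other constants are the same.

\subsection{Statistical analysis of quaternion Gaussian matrices}\label{s:stat}

For integers $r\ge0$ put $c_r=2^r r!$, so that $\e^{z/2}=\sum_{r\ge0}z^r/c_r$. Both spectral norm estimates come from the following moment form of the random-vector argument of \cite{di,sst}.

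\begin{lemma}\label{l:probe}
For a fixed quaternion matrix ${\bf M}$, a Gaussian vector ${\bf g}$ and an integer $r\ge0$,
\[
c_r\|{\bf M}\|_2^{2r}\le\E\|{\bf Mg}\|_2^{2r}.
\]
\end{lemma}

\begin{proof}
If ${\bf v}$ is a leading right singular vector of ${\bf M}$, then $\|{\bf Mg}\|_2\ge\|{\bf M}\|_2|{\bf v}^*{\bf g}|$. By invariance $|{\bf v}^*{\bf g}|^2$ is a $\chi_4^2$ variable, and its $r$-th moment is $2^r(r+1)!\ge c_r$.
\end{proof}

To apply the lemma to ${\bf G}^\dag$, we need the action of ${\bf G}^\dag$ on one vector. The real version of the next fact is classical; see, for example, the proof of \cite[Proposition 3.2]{bc}.

\begin{lemma}\label{l:col}
If ${\bf G}\in{\mathbb Q}^{k\times(k+p)}$ is Gaussian and ${\bf v}\in{\mathbb Q}^k$ is fixed, then $\|{\bf G}^\dag{\bf v}\|_2^2$ has the law of $\|{\bf v}\|_2^2/\chi^2_{4p+4}$.
\end{lemma}

\begin{proof}
Since ${\bf G}^\dag{\bf W}=({\bf W}^*{\bf G})^\dag$ for unitary ${\bf W}$, scaling and invariance allow us to take ${\bf v}=e_1$. Condition on the last $k-1$ rows of ${\bf G}$, and let the $p+1$ columns of ${\bf N}$ be an orthonormal basis of their null space. The first row is independent of ${\bf N}$, so ${\bf w}={\bf N}^*{\bf G}^*e_1$ is Gaussian in ${\mathbb Q}^{p+1}$. The solutions of ${\bf Gz}=e_1$ are the vectors ${\bf z}={\bf Ny}$ with ${\bf w}^*{\bf y}=1$. By the Cauchy--Schwarz inequality, the shortest has ${\bf y}={\bf w}/\|{\bf w}\|_2^2$. Hence $\|{\bf G}^\dag e_1\|_2^2=1/\|{\bf w}\|_2^2$.
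\end{proof}

\begin{theorem}\label{t:inv}
If ${\bf G}\in{\mathbb Q}^{k\times(k+p)}$ is Gaussian and $r=2p+1$, then
\[
\E\|{\bf G}^\dag\|_F^2=\frac{k}{4p+2},\qquad
\E\|{\bf G}^\dag\|_F^{2r}\le\Big(\frac{\e k}{4p+4}\Big)^r,\qquad
\E\|{\bf G}^\dag\|_2^{2r}\le\eta^{2r}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{l:col} and \eqref{e:chi}, with $s=-1$ and $s=-r$, give
\begin{equation}\label{e:one}
\E\|{\bf G}^\dag{\bf v}\|_2^2=\frac{\|{\bf v}\|_2^2}{4p+2},\qquad
\E\|{\bf G}^\dag{\bf v}\|_2^{2r}=\frac{\|{\bf v}\|_2^{2r}}{c_r}.
\end{equation}
Moreover $c_r\ge((4p+4)/\e)^r$, because $(r+1)^r/r!=\prod_{j=1}^r(1+1/j)^j\le\e^r$.

Since $\|{\bf G}^\dag\|_F^2=\sum_{i=1}^k\|{\bf G}^\dag e_i\|_2^2$, the first claim follows. Convexity gives $\|{\bf G}^\dag\|_F^{2r}\le k^{r-1}\sum_i\|{\bf G}^\dag e_i\|_2^{2r}$. The right-hand side has mean $k^r/c_r$, which proves the second claim. For the third, let ${\bf g}\in{\mathbb Q}^k$ be Gaussian and independent of ${\bf G}$. Using Lemma \ref{l:probe} with ${\bf G}$ fixed, and then \eqref{e:one} with ${\bf g}$ fixed, we get
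\[
\E\|{\bf G}^\dag\|_2^{2r}\le\frac{\E\|{\bf G}^\dag{\bf g}\|_2^{2r}}{c_r}
=\frac{\E\|{\bf g}\|_2^{2r}}{c_r^2}
=\frac{4k(4k+2)\cdots(4k+4p)}{c_r^2}
\le\Big(\frac{\e^2(4k+4p)}{(4p+4)^2}\Big)^r\le\eta^{2r}.\qedhere
\]
\end{proof}

For the rest of this subsection, ${\bf G}$ is a Gaussian matrix of any size and ${\bf S},{\bf T}$ are fixed quaternion matrices for which ${\bf SGT}$ is defined.

\begin{lemma}\label{l:prod}
For Gaussian vectors ${\bf g},{\bf h}$ of the appropriate lengths,
\[
\E\,\e^{\|{\bf SGT}\|_2^2/2}\le\E\,\e^{\|{\bf Sh}\|_2^2/2}\cdot\E\,\e^{\|{\bf Tg}\|_2^2/2},
\]
where the value $+\infty$ is allowed.
\end{lemma}

\begin{proof}
Take ${\bf G},{\bf g},{\bf h}$ independent. By \eqref{e:Gv} with ${\bf g}$ fixed, $\|{\bf SGTg}\|_2$ has the law of $\|{\bf Sh}\|_2\|{\bf Tg}\|_2$. Lemma \ref{l:probe} with ${\bf G}$ fixed therefore gives
\[
\frac{\E\|{\bf SGT}\|_2^{2r}}{c_r}\le\frac{\E\|{\bf SGTg}\|_2^{2r}}{c_r^2}
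=\frac{\E\|{\bf Sh}\|_2^{2r}}{c_r}\cdot\frac{\E\|{\bf Tg}\|_2^{2r}}{c_r}.
\]
Sum over $r\ge0$, and use $\sum_r a_rb_r\le(\sum_r a_r)(\sum_r b_r)$ for nonnegative terms.
\end{proof}

Only weighted chi-squared sums remain. They are handled by the usual Chernoff calculation, as in \cite[Lemma 1]{lm}.

\begin{theorem}\label{t:SGT}
Put $\mu_F=2\|{\bf S}\|_F\|{\bf T}\|_F$ and $\mu_2=3(\|{\bf S}\|_2\|{\bf T}\|_F+\|{\bf S}\|_F\|{\bf T}\|_2)$. For $a\in\{2,F\}$ and $u\ge0$,
\[
\E\|{\bf SGT}\|_a^2\le\mu_a^2,\qquad
\Prob\big\{\|{\bf SGT}\|_a>\mu_a+u\|{\bf S}\|_2\|{\bf T}\|_2\big\}\le\e^{-u^2/2}.
\]
\end{theorem}

\begin{proof}
The claims are trivial if ${\bf S}$ or ${\bf T}$ vanishes. Otherwise, by scaling, the QSVD and invariance, we may assume that ${\bf S},{\bf T}$ are real diagonal with $\|{\bf S}\|_2=\|{\bf T}\|_2=1$. Then each of $\|{\bf SGT}\|_F^2$, $\|{\bf Sh}\|_2^2$ and $\|{\bf Tg}\|_2^2$ has the form $Z=\sum_i w_i\xi_i^2$, with independent $N(0,1)$ variables $\xi_i$ and weights $0\le w_i\le1$. Their means are $\mu_F^2$, $\alpha^2$ and $\beta^2$ respectively, where $\alpha=2\|{\bf S}\|_F$ and $\beta=2\|{\bf T}\|_F$.

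Consider any such $Z$, with mean $\gamma^2=\sum_iw_i$, and let $L\ge\gamma>0$. For $0\le x<1$ we have $-\log(1-xw_i)\le xw_i/(1-x)$. Hence \eqref{e:chi} gives
\begin{equation}\label{e:mgf}
\E\,\e^{xZ/2}=\prod_i(1-xw_i)^{-1/2}\le\e^{\gamma(L-\gamma)/2}\qquad\text{for }x=1-\gamma/L.
\end{equation}

\emph{Frobenius norm.} The mean was found above. Take $\gamma=\mu_F$ and $L=\gamma+u$ in \eqref{e:mgf}. By Markov's inequality,
\[
\Prob\{\|{\bf SGT}\|_F>L\}\le\e^{\gamma(L-\gamma)/2-xL^2/2}=\e^{-(L-\gamma)^2/2}=\e^{-u^2/2}.
\]

\emph{Spectral norm.} Take $L=\mu_2+u=\frac32(\alpha+\beta)+u$, and let $x=1-\alpha/L$ and $y=1-\beta/L$, both in $(0,1)$. Apply Lemma \ref{l:prod} to $\sqrt x\,{\bf S}$ and $\sqrt y\,{\bf T}$, and bound the two factors by \eqref{e:mgf}. Since $xyL^2=(L-\alpha)(L-\beta)$,
\begin{align*}
2\log\E\,\e^{xy(\|{\bf SGT}\|_2^2-L^2)/2}
&\le\alpha(L-\alpha)+\beta(L-\beta)-(L-\alpha)(L-\beta)\\
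&=\alpha\beta-(L-\alpha-\beta)^2
=\alpha\beta-\Big(\frac{\alpha+\beta}{2}+u\Big)^2\le-u^2.
\end{align*}
Markov's inequality now gives $\Prob\{\|{\bf SGT}\|_2>L\}\le\e^{-u^2/2}$. For $u=0$, Jensen's inequality gives $\E\|{\bf SGT}\|_2^2\le L^2=\mu_2^2$.
\end{proof}

\begin{remark}
The proof of Lemma \ref{l:prod} works because the moments of $\chi_4^2$ dominate the denominators $c_r$ of the exponential series. The moments $1\cdot3\cdots(2r-1)$ of $\chi_1^2$ do not. For this argument it is thus an advantage to stay with quaternions and not to pass to real counterparts.
\end{remark}

\subsection{Proofs of Theorems \ref{t:F}--\ref{t:D}}\label{s:proofs}

Split the QSVD as ${\bf A}={\bf U}_1\Sigma_1{\bf V}_1^*+{\bf U}_2\Sigma_2{\bf V}_2^*$, where $\Sigma_1={\rm diag}(\sigma_1,\dots,\sigma_k)$ and $\Sigma_2={\rm diag}(\sigma_{k+1},\dots,\sigma_n)$. Thus $\|\Sigma_2\|_2=\sigma_{k+1}$ and $\|\Sigma_2\|_F=\tau$. By invariance, $\Om_1={\bf V}_1^*\Om$ and $\Om_2={\bf V}_2^*\Om$ are independent Gaussian matrices, and $\Om_1\Om_1^\dag=I_k$ almost surely. Put
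\[
{\bf \Pi}=I_m-{\bf QQ}^*,\qquad{\bf X}=\Sigma_2\Om_2\Om_1^\dag,
\]
so that the error of the algorithm is $\|{\bf \Pi A}\|_a$.

Let $q=0$. Then $0={\bf \Pi A}\Om\Om_1^\dag={\bf \Pi U}_1\Sigma_1+{\bf \Pi U}_2{\bf X}$, and hence ${\bf \Pi AV}={\bf \Pi U}_2\,[\,-{\bf X}\ \ \Sigma_2\,]$. As $\|{\bf \Pi U}_2\|_2\le1$,
\begin{equation}\label{e:det}
\|{\bf \Pi A}\|_a^2\le\big\|[\,-{\bf X}\ \ \Sigma_2\,]\big\|_a^2\le\|\Sigma_2\|_a^2+\|{\bf X}\|_a^2\le\big(\|\Sigma_2\|_a+\|{\bf X}\|_a\big)^2.
\end{equation}
For $a=2$, the middle step is the triangle inequality for ${\bf XX}^*+\Sigma_2^2$. This is the structural bound of \cite[Theorem 9.1]{hmt}; the short derivation is essentially that of \cite{bdm}. Below, Theorem \ref{t:inv} is applied to $\Om_1$, and Theorem \ref{t:SGT} is applied conditionally on $\Om_1$, with $({\bf S},{\bf G},{\bf T})=(\Sigma_2,\Om_2,\Om_1^\dag)$.

\begin{proof}[Proof of Theorem \ref{t:F}]
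By Jensen's inequality, \eqref{e:det} and Theorems \ref{t:inv} and \ref{t:SGT},
\[
(\E\|{\bf \Pi A}\|_F)^2\le\tau^2+\E\|{\bf X}\|_F^2\le\tau^2+4\tau^2\,\E\|\Om_1^\dag\|_F^2=\Big(1+\frac{4k}{4p+2}\Big)\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:S}]
Theorem \ref{t:inv} and Jensen's inequality give $\E\|\Om_1^\dag\|_F\le\sqrt{k/(4p+2)}$ and $\E\|\Om_1^\dag\|_2\le\eta$. The case $q=0$ follows, because \eqref{e:det} and Theorem \ref{t:SGT} yield
\[
\E\|{\bf \Pi A}\|_2\le\sigma_{k+1}+\E\|{\bf X}\|_2\le\sigma_{k+1}+3\sigma_{k+1}\E\|\Om_1^\dag\|_F+3\tau\,\E\|\Om_1^\dag\|_2 .
\]

For $q\ge1$ we argue as in \cite[Theorem 9.2]{hmt}. The matrix ${\bf C}=({\bf AA}^*)^q{\bf A}$ has singular values $\sigma_j^{2q+1}$, and ${\bf Y}_q={\bf C}\Om$. So the case $q=0$, applied to ${\bf C}$, bounds $\E\|{\bf \Pi C}\|_2$ by the square bracket in the theorem. If ${\bf \Pi A}\ne0$, let ${\bf z}$ be a leading left singular vector of ${\bf \Pi A}$. Then ${\bf \Pi z}={\bf z}$, and Jensen's inequality in an eigenbasis of ${\bf AA}^*$ gives
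\[
\|{\bf \Pi A}\|_2^{2(2q+1)}=({\bf z}^*{\bf AA}^*{\bf z})^{2q+1}\le{\bf z}^*({\bf AA}^*)^{2q+1}{\bf z}=\|{\bf C}^*{\bf \Pi z}\|_2^2\le\|{\bf \Pi C}\|_2^2 .
\]
The resulting inequality also holds when ${\bf \Pi A}=0$. By concavity, $\E\|{\bf \Pi A}\|_2\le(\E\|{\bf \Pi C}\|_2)^{1/(2q+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:D}]
By Theorem \ref{t:inv}, Markov's inequality and $\e<3$, the event
\[
\|\Om_1^\dag\|_F\le\frac t2\sqrt{\frac{3k}{p+1}}\quad\text{and}\quad\|\Om_1^\dag\|_2\le t\eta
\]
fails with probability at most $2t^{-(4p+2)}$. Fix any $\Om_1$ in this event. By Theorem \ref{t:SGT}, each of
\[
\|{\bf X}\|_F\le t\sqrt{\frac{3k}{p+1}}\,\tau+ut\eta\,\sigma_{k+1},\qquad
\|{\bf X}\|_2\le\frac{3t}2\sqrt{\frac{3k}{p+1}}\,\sigma_{k+1}+3t\eta\,\tau+ut\eta\,\sigma_{k+1}
\]
fails with conditional probability at most $\e^{-u^2/2}$. By \eqref{e:det}, they imply \eqref{e:DF} and \eqref{e:DS} respectively.
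\end{proof}

The simplified bound of \cite{llj} follows with the same choice of parameters as there.

\begin{corollary}
With probability at least $1-3\e^{-4p}$,
\[
\|\widehat{\bf A}^{(0)}_{k+p}-{\bf A}\|_2\le\bigg(1+18\sqrt{1+\frac{k}{p+1}}\,\bigg)\sigma_{k+1}+\frac{6\sqrt{4k+4p+2}}{p+1}\,\tau .
\]
\end{corollary}

\begin{proof}
Put $t=\e$ and $u=\sqrt{8p}$ in \eqref{e:DS}. Then $ut\eta\le\sqrt2\,\e^2\sqrt{1+k/(p+1)}$, and it remains to note that $\frac{3\sqrt3}{2}\e+\sqrt2\,\e^2<18$ and $\frac34\e^2<6$.
\end{proof}

\section{Conclusion}

We have derived the error bounds for the randomized QSVD from unitary invariance, the two integrals \eqref{e:chi}, and the inequalities of Markov and Jensen. Lemma \ref{l:probe} is used twice. At the single order $r=2p+1$, together with Lemma \ref{l:col}, it replaces the theory of the quaternion Wishart distribution and its smallest eigenvalue. Summed over all orders, it replaces the Chevet--Gordon inequality and Gaussian concentration. Neither replacement weakens a constant in the main theorems of \cite{llj}.

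\end{document}
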